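# A Sharp Spectral Threshold for the Generalization of Multi-Head Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral generalization bounds for Transformers are proved for one attention head and carried over to $H$ heads by summation. In this paper, we determine when the resulting dependence on $H$ can be removed. We consider tokens of norm at most one, concatenated value and output matrices of spectral norm at most one, and headwise query-key matrices of bounded rank and spectral norm at most $a$. For every $a$, the output and the Lipschitz constant of such a layer are bounded uniformly in $H$. Its generalization behavior nevertheless changes at $a=\pi/2$. Below this value, the gap is $O(n^{-1/2})$ uniformly in the number of heads, the hidden dimension, and the token length. Above it, every learning algorithm pays a positive power of $H$, even with rank-one heads. The same threshold holds, up to logarithms, for ReLU Transformers of any fixed depth with low-rank output and feedforward matrices. For rank-one heads, we find the exact first-order behavior of the rate exponent at the threshold. Below the threshold, we show that the best head-independent constant is exponential in the squared Frobenius norm of the query-key matrices, for every singular-value profile.

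## 1 Introduction

Norm-based generalization theory aims to replace the size of a model by the scale of its weights. For Transformers, Edelman et al. (2022) and Trauger and Tewari (2024) obtained such bounds under mixed-norm constraints. Sakai and Imaizumi (2026) gave bounds for deep single-head Transformers that depend on the weights only through their singular values. At fixed depth, with matrices of rank $r$ and hidden dimension $N$, their leading factor is $\sqrt{rN}$.

Practical Transformers have many heads. To evaluate their bounds on BERT, Sakai and Imaizumi (2026, Appendix F) give each head its own query-key matrix, of rank at most the head dimension $d$, and add up the headwise contributions. They present the sum as a proxy, and list multi-head attention among the components missing from their theory. This raises the question of how much of the growth with the number of heads $H$ a better analysis could remove.

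The question is meaningful only if adding heads does not enlarge the output. We therefore keep the headwise constraint $\|W^{QK,h}\|_2\le a$ and impose unit spectral norm on the full value and output projections. The layer is then bounded and Lipschitz with constants depending only on $a$. One might expect head-independent generalization for every $a$.

In this paper, we show that this expectation is correct for $a<\pi/2$ and false for $a>\pi/2$. Table 1 summarizes the results.

**Table 1.** Leading factor $B$ in bounds of the form $\tilde O(B/\sqrt n)$. The first two rows use headwise value constraints. In the last two rows the token length is fixed, at a suitable value for the lower bounds.

| | Regime | Leading factor | Lower bound |
|---|---|---|---|
| Trauger and Tewari (2024) | one layer | $H\times$ single-head factor | |
| Sakai and Imaizumi (2026) | attention proxy, rank endpoint | $H\sqrt{dN}$ | |
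| Theorem 3.1 | $a<\pi/2$, $d$ fixed | $1$ | ✓ |
| Theorem 3.1 | $a>\pi/2$, $d$ fixed | between $H^{\theta(a)}$, $\theta(a)>0$, and $H^{\frac12-\frac{\pi}{4a}+o(1)}$ | ✓ |
| Theorem 3.4 | any $a$, $\log H\ll d\le H^{o(1)}$ | $H^{\frac12\pm o(1)}$ | ✓ |

The constant $\pi/2$ comes from complex analysis. The denominator of the softmax has no zeros as long as the imaginary parts of the scores are smaller than $\pi/2$ in modulus. A single head is insensitive to the zeros beyond this strip. Many heads can combine high-order Taylor components of the softmax, whose growth is governed by these zeros.

Our contributions are as follows.

- We prove that $\pi/2$ is the threshold for head-independent $n^{-1/2}$ bounds (Theorem 3.1).
- For unlimited rank-one heads, we show that the rate exponent is of order $1/a$. At $a=\frac\pi2(1+\delta)$ it equals $\frac12-(1+o(1))\delta/\log(1/\delta)$ (Theorem 3.2).
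- Below the threshold, we show that head independence forces exponential dependence on the query-key spectrum, and we identify the leading constant in the exponent for small $a$ (Theorem 3.3).
- We show that the optimal exponent of $H$ is $1/2$ for every $a$ when $\log H\ll d\le H^{o(1)}$ (Theorem 3.4).

Appendix A discusses related work and the origin of the techniques.

## 2 Preliminaries

### 2.1 Notation

We write $\|W\|_2$, $\|W\|_F$, and $\|W\|_{\mathrm s,p}$ for the spectral, Frobenius, and Schatten $p$ norms. The largest Euclidean norm of a row is $\|W\|_{2\to\infty}$, and $\circ$ is the entrywise product. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Positive constants $c,C$ may change from line to line. We write $u\wedge v=\min\{u,v\}$.

### 2.2 Transformers

Inputs are matrices $X\in\mathbb R^{T\times N}$ with $\|X\|_{2\to\infty}\le1$. The first row is the classification token.

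**Multi-head layer.** Let $Hd\le N$. For $W^{QK,h}\in\mathbb R^{N\times N}$, $W^{V,h}\in\mathbb R^{N\times d}$, and $W^{O,h}\in\mathbb R^{d\times N}$, define
$$f_{\rm mh}(X)=\sum_{h=1}^H\mathrm{SoftMax}(XW^{QK,h}X^\top)\,XW^{V,h}W^{O,h}.$$
Let $W^V\in\mathbb R^{N\times Hd}$ and $W^O\in\mathbb R^{Hd\times N}$ be the concatenations of the headwise matrices. We impose
$$\operatorname{rank}(W^{QK,h})\le d,\qquad \|W^{QK,h}\|_2\le a,\qquad \|W^V\|_2\le1,\qquad\|W^O\|_2\le1.\tag{1}$$
The one-layer class $\mathcal G$ consists of the maps $X\mapsto f_{\rm mh}(X)_{1\cdot}\,w$ with $\|w\|_2\le1$.

**Multi-layer Transformer.** Let $\phi$ be the ReLU and $\Pi$ the rowwise projection onto the unit ball. A block is
$$X\mapsto\Pi\big(\phi(\Pi(f_{\rm mh}(X)))W^M\big),$$
where (1) holds, $\|W^M\|_2\le1$, and $W^O$ and $W^M$ have rank at most $r$. The class $\mathcal F$ consists of compositions of $L$ blocks followed by the same readout. For $H=1$, this is the architecture of Sakai and Imaizumi (2026) under rank constraints, with $W^VW^O$ as their value matrix.

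### 2.3 Generalization gap

Let $\mathrm{GAP}(f)=|\mathcal R(f)-\hat{\mathcal R}_n(f)|$ be the difference between the population risk and the empirical risk on $n$ i.i.d. examples. For a class $\mathcal H$, set
$$\Delta_n(\mathcal H)=\sup\ \mathbb E\sup_{f\in\mathcal H}\mathrm{GAP}(f).$$
The outer supremum ranges over all distributions and all $[0,1]$-valued losses that are $1$-Lipschitz in the prediction.

## 3 A spectral threshold for multi-head Transformers

**Theorem 3.1 (Threshold).** *Fix $a>0$ and $d,L,r\ge1$.*

*(i) If $a<\pi/2$, there is $C=C(a,d,L,r)$ such that, for all $H,N,T,n$,*
$$\Delta_n(\mathcal G)\le\frac C{\sqrt n},\qquad\Delta_n(\mathcal F)\le\frac{C\log^2(2nT)}{\sqrt n}.\tag2$$

*(ii) If $a>\pi/2$, there are $c,\theta>0$ and a token length $T$, depending only on $a$, such that, for all $H,n$ and $N\ge Hd$,*
$$\Delta_n(\mathcal G)\wedge\Delta_n(\mathcal F)\ge c\,\frac{(H\wedge n)^\theta}{\sqrt n}.\tag3$$
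*Moreover, one can take $\theta\ge\frac12-\frac{1.8}a$.*

*(iii) If $a\ge\pi/2$ and $\theta>\frac12-\frac\pi{4a}$, then (2) holds with $C$ replaced by $C'H^\theta$, where $C'=C'(a,d,L,r,T,\theta)$.*

All our lower bounds also hold for the expected excess risk of an arbitrary learning algorithm. In addition, the networks in each construction differ only in the signs of the rows of one value matrix. They have identical singular values, both headwise and after concatenation. Hence the lower bounds apply to post hoc spectral bounds as well.

Above the threshold, a bound that is uniform in $H$ and $N$ must have a slower rate in $n$. To describe this rate, let $d=1$ and fix $L,r$. Let $\beta(a)$ be the supremum of all $\beta$ such that $\sup_{H,N}\Delta_n(\mathcal F)=O(n^{-\beta})$ for every fixed $T$. For $p\in(1,2)$, define
$$\Phi_p(t)=\frac1p\log(\cos^pt+\sin^pt),\qquad\lambda_p=\sup_{0<t<\pi/2}\frac{\Phi_p(t)}t,\qquad\kappa_p=\max_{0\le u\le1}\frac{u^{p-1}-u}{1+u^p}.$$

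**Theorem 3.2 (Rate with unlimited heads).** *If $a\kappa_p<\pi/2$, then $\beta(a)\ge\frac1p-\frac12$. If $a\lambda_p>\pi/2$, then $\beta(a)\le\frac1p-\frac12$. In particular,*
$$\frac\pi{4a}\le\beta(a)\le\frac{1.8}a\qquad(a\ge\pi/2),$$
*and*
$$\beta\Big(\frac\pi2(1+\delta)\Big)=\frac12-(1+o(1))\frac\delta{\log(1/\delta)}\qquad(\delta\downarrow0).$$

The two conditions involve the same curve: $\kappa_p$ is the largest slope of $\Phi_p$, and $\lambda_p$ is the largest slope of a chord from the origin.

We next consider the constant below the threshold. For a singular-value profile $\sigma=(\sigma_1\ge\dots\ge\sigma_d)$, let $\mathcal G_\sigma$ be the one-layer class in which every $W^{QK,h}$ has exactly this profile. The best size-independent leading factor is
$$B(\sigma)=\sup_{H,N,T,n}\sqrt n\,\Delta_n(\mathcal G_\sigma).$$

**Theorem 3.3 (Cost of head independence).** *Let $a<\pi/2$. There is $C=C(a)$ such that every profile with $\sigma_1\le a$ and $S=\sum_j\sigma_j^2$ satisfies*
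$$\frac{2S}{\pi^2+8a^2}-C\log(2+S)\le\log B(\sigma)\le\frac{2S}{\pi^2-4a^2}+C\log(2+S).$$

Thus a size-independent bound cannot be polynomial in the Schatten quantities, however small $a$ is. The last theorem shows that logarithmic factors in $H$ and $N$ do not restore a polynomial bound.

**Theorem 3.4 (Growing head dimension).** *Fix $a>0$. The bounds (2) hold with $C$ replaced by $C(a,L,r,T)\sqrt{Hd}$. Conversely, for every $\theta\in(0,1/2)$ there are $c,C$, depending on $a$ and $\theta$, such that (3) holds with $T=3$ whenever $d\ge C\log H$.*

## 4 Proof outline

### 4.1 Heads and matrix factorization

Consider the matrix of attention weights, with one index ranging over query-key matrices and the other over inputs. Suppose its entries are inner products of bounded vectors in a Hilbert space. Since different heads occupy orthogonal coordinates before concatenation, the whole layer is then a linear predictor whose norm does not depend on $H$ (Lemma C.1).

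A bounded factorization fails to exist exactly when some reweighting of the matrix has a large trace norm. We turn a large trace norm into a lower bound by placing the polar factor of the matrix in $W^V$ (Lemma D.1).

### 4.2 Below the threshold

We replace each score by a multiple of a contraction on a space of tensors. For $b<\pi/2$, the function $e^{bz}$ has positive real part on the unit disc. Von Neumann's inequality transfers this property to contractions, and averaging over tokens preserves it. The softmax denominator thus becomes an operator whose inverse is bounded independently of $T$. This gives the factorization.

### 4.3 Above the threshold

We index inputs and heads by points of $\{\pm1\}^D$. The attention matrix is then a convolution on the cube, and its singular values are the moduli of Fourier coefficients. At frequency $tD$, the cube contributes a factor $e^{D\Phi_p(t)}$ to the Schatten $p$ norm. The Fourier transform of the softmax contributes approximately $e^{-\pi tD/(2a)}$. The product grows exponentially for some $t$ when $a\lambda_p>\pi/2$.

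For the upper bound in Theorem 3.2, we show that no configuration of heads and inputs makes the Schatten $p$ norm grow at an exponential rate greater than $\kappa_p$.

## 5 Examples

**Example 5.1 (Rank and spectral norm constraints).** Fix $d$, $r$, $L$, and $T$. For one head, Theorem 3.4 removes the factor $\sqrt N$ from the rank bound of Sakai and Imaizumi (2026) in the ReLU case, for every $a$. Now take the usual relation $N=Hd$. The factor is still removable for $a<\pi/2$. For $a>\pi/2$ and suitable $T$, a positive power of $N$ is necessary, with exponent at least $\frac12-\frac{1.8}a$. Hence no exponent smaller than their $1/2$ is valid for multi-head Transformers at all spectral radii.

**Example 5.2 (Choice of Schatten index).** For $p\in(0,2]$, we have $S\le a^{2-p}\|W^{QK,h}\|_{\mathrm s,p}^p$. Every Schatten index therefore gives a size-independent bound below the threshold. Theorem 3.3 holds for each profile separately, so no post hoc choice of index improves the order of $\log B(\sigma)$ obtained from $p=2$. For large $S$ and small $a$, the ratio $\log B(\sigma)/S$ approaches $2/\pi^2$.

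**Example 5.3 (Standard scaling).** Suppose tokens have norm $\sqrt N$ and scores are divided by $\sqrt d$. Rescaling gives $a=N\max_h\|W^{QK,h}\|_2/\sqrt d$. For $N=768$ and $d=64$, the threshold corresponds to a spectral norm of $\pi/192\approx0.016$. This locates the regime only; our lower bounds are not numerically informative at twelve heads.

## 6 Conclusion

Under the constraints (1) with fixed $d$, the number of heads can be removed from $n^{-1/2}$ generalization bounds when $a<\pi/2$, and cannot be removed when $a>\pi/2$. Where removal is possible, it costs a factor exponential in the squared Frobenius norm of a query-key matrix.

Several questions remain open. Above the threshold, we bound the exponent from both sides but do not determine it exactly, and the constants in our upper bounds depend on $T$. The deep upper bounds use low-rank output and feedforward matrices and are not optimized in $L$. Finally, the lower bounds use heads that read a common key subspace. A joint constraint on the query and key matrices of all heads defines a smaller class, which we do not study.

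## A Additional related work

### A.1 Generalization bounds for Transformers

Trauger and Tewari (2024) and Truong (2024) obtain a factor $H$ for one layer by subadditivity. Under their headwise value constraints, the output itself can grow linearly in $H$. Li et al. (2026) derive fast excess risk rates from covering numbers. Yang et al. (2026) and Dooley et al. (2026) study the VC dimension in terms of model size and token length. We know of no earlier head-independent bound under (1), and no earlier threshold in the query-key norm.

### A.2 Norm-based bounds and factorization methods

The closest result is due to Vardi et al. (2022). They prove width-independent bounds for one-hidden-layer networks under spectral norm control, provided the Taylor series of the activation converges absolutely on the relevant range. Their lower bounds require a nonsmooth activation. Here the nonlinearity is analytic on both sides of the threshold, and the convergence condition is shown to be necessary. Shamir (2026) proves width-independent bounds for deep feedforward networks with a Frobenius constraint on every layer.

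Representing power series by tensor powers goes back at least to Krivine (1977), and Shalev-Shwartz et al. (2011) use it for the sigmoid. Shift operators on such spaces are classical in operator theory; see Drury (1978). Linial et al. (2007) relate factorization and trace norms to margins. Lemma C.5 is a Schatten-norm analogue of the entanglement-rate computations of Dür et al. (2001) and Childs et al. (2003). Proposition C.7 follows the layerwise covering scheme of Edelman et al. (2022) and Sakai and Imaizumi (2026).

## B Mathematical preliminaries

Let $\mathfrak R_n(\mathcal H)$ be the supremum over $X_1,\dots,X_n$ of $\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_i\varepsilon_if(X_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Fact B.1.** We use the following standard results.

(a) If $0\in\mathcal H=-\mathcal H$, then $\Delta_n(\mathcal H)\lesssim\mathfrak R_n(\mathcal H)+n^{-1/2}$ (Bartlett and Mendelson, 2002).

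(b) If $\Lambda:\mathbb R^k\to\mathbb R$ is $K$-Lipschitz, then $\mathbb E\sup_u\sum_i\varepsilon_i\Lambda(u(X_i))\le\sqrt2K\,\mathbb E\sup_u\sum_{i,j}\varepsilon_{ij}u_j(X_i)$ (Maurer, 2016).

(c) Let $\mathcal H$ be bounded by $M\ge\epsilon$. On any $m$ inputs, it has a uniform $\epsilon$-cover of log-cardinality $\lesssim(1+\mathrm{fat}_{\epsilon/4}(\mathcal H))\log^2(2mM/\epsilon)$, where $\mathrm{fat}$ is the fat-shattering dimension (Alon et al., 1997).

(d) If $U$ is a contraction on a complex Hilbert space and $f$ is entire, then $\|f(U)\|\le\max_{|z|\le1}|f(z)|$. This is von Neumann's inequality (Pisier, 2001, Chapter 1).

(e) For a finite complex matrix $K$, let $\gamma_2(K)$ be the least value of $\max_h\|\alpha_h\|\max_i\|\psi_i\|$ over factorizations $K_{hi}=\langle\alpha_h,\psi_i\rangle$. This is a norm, it is submultiplicative under $\circ$, and
$$\gamma_2(K)=\max_{\|u\|_2=\|v\|_2=1}\|K\circ uv^\top\|_{\mathrm s,1}$$
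(Pisier, 2001, Chapter 5).

(f) If $U\in\mathbb R^{J\times J}$ has independent rows of unit norm and $\mathbb EU^\top U=I$, then $\mathbb E\|U\|_2^2\le2+\log J$ (Tropp, 2015, Theorem 5.1.1).

The next lemma is Assouad's argument.

**Lemma B.2.** *Let $X_1,\dots,X_J$ be distinct inputs and let $n\ge J$. Suppose the functions $f_y$, $y\in\{\pm1\}^J$, satisfy $f_y(X_i)=v_i(y_i)$, where $\gamma_i=v_i(1)-v_i(-1)\in[0,1]$. For the loss $1\wedge|f-Y|$, every estimator has, under some distribution, expected excess risk over $\{f_y\}$ at least*
$$\frac{\sum_i\gamma_i}{14\sqrt{Jn}}.$$
*Moreover, $\Delta_n(\{f_y\})$ is at least half of this quantity.*

*Proof.* Set $\epsilon=\frac12\sqrt{J/n}$. Draw $i$ uniformly, and let $Y=v_i(\pm y_i)$ with probability $(1\pm\epsilon)/2$. Clipping $\hat f(X_i)$ to $[v_i(-1),v_i(1)]$ does not increase the risk. After clipping, the excess risk is $\frac\epsilon J\sum_i|\hat f(X_i)-v_i(y_i)|$.

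Changing one $y_i$ changes the law of the sample by a Kullback–Leibler divergence of $\frac nJ\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le1$. The total variation distance is therefore at most $2^{-1/2}$. For uniform $y$, it follows that $\mathbb E|\hat f(X_i)-v_i(y_i)|\ge\gamma_i(1-2^{-1/2})/2$. Summing proves the first claim. The second follows because empirical risk minimization has excess risk at most $2\sup_y\mathrm{GAP}(f_y)$. ∎

Taking $J=1$, an input with identical rows, and the two signs of a rank-one value matrix gives
$$\Delta_n\gtrsim n^{-1/2}\tag4$$
for each of our classes.

## C Proofs of the upper bounds

Write $x_s$ for the $s$-th row of $X$, viewed as a column vector. Set $z(A,X)=(x_1^\top Ax_s)_{s\le T}\in[-a,a]^T$. For $F:[-a,a]^T\to\mathbb R^T$, let $\mathcal G[F]$ consist of the functions
$$X\mapsto\sum_{h,s}F_s(z(A_h,X))\,x_s^\top W^{V,h}o_h,\qquad\sum_h\|o_h\|_2^2\le1,\tag5$$
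where $A_h=W^{QK,h}$ and $W^V$ satisfy (1). If $P$ denotes the softmax, taking $o_h=W^{O,h}w$ shows that $\mathcal G\subset\mathcal G[P]$.

### C.1 From factorizations to Rademacher complexity

**Lemma C.1.** *Fix inputs $X_1,\dots,X_n$ and a set $\mathcal A$ of query-key matrices. Suppose that, in a real Hilbert space,*
$$T\,F_s(z(A,X_i))=\langle\alpha(A),\psi_{i,s}\rangle\quad(A\in\mathcal A),\qquad\|\alpha(A)\|\le M_1,\quad\|\psi_{i,s}\|\le M_2.$$
*Then the functions (5) with all $A_h\in\mathcal A$ have empirical Rademacher complexity at most $M_1M_2/\sqrt n$.*

*Proof.* At $X_i$, the function (5) equals $\langle\Theta,\Psi_i\rangle$, where
$$\Theta=\sum_h\alpha(A_h)\otimes W^{V,h}o_h,\qquad\Psi_i=\frac1T\sum_s\psi_{i,s}\otimes x_{i,s}.$$
Let $\bar o_h\in\mathbb R^{Hd}$ be $o_h$ placed in block $h$. Then $\Theta=(I\otimes W^V)\sum_h\alpha(A_h)\otimes\bar o_h$, and the terms of this sum are orthogonal. Hence $\|\Theta\|\le M_1$. Since $\|\Psi_i\|\le M_2$, we have $\mathbb E\|\sum_i\varepsilon_i\Psi_i\|\le M_2\sqrt n$. ∎

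Let $\mathcal T=\bigoplus_{m\ge0}(\mathbb R^N)^{\otimes m}$ be the Hilbert direct sum. For $\|u\|_2<1$, define the bounded functional $\mathrm{ev}_u(\psi)=\sum_m\langle\psi_m,u^{\otimes m}\rangle$ on $\mathcal T$.

**Lemma C.2.** *Fix $b>0$. For $\|A\|_2<b$, $\|q\|_2\le1$, and $\psi\in\mathcal T$, one can write $\mathrm{ev}_{A^\top q/b}(\psi)=\langle\alpha(A),\psi'\rangle$. Here $\psi'$ depends only on $(q,\psi)$, and*
$$\|\psi'\|\le\|\psi\|,\qquad\|\alpha(A)\|^2=\det(I-AA^\top/b^2)^{-1}.$$

*Proof.* Let $Q_m$ be the orthogonal projection onto symmetric tensors of order $m$. Since $Q_mq^{\otimes m}=q^{\otimes m}$,
$$\langle\psi_m,(A^\top q/b)^{\otimes m}\rangle=\langle Q_m(A/b)^{\otimes m},\,q^{\otimes m}\psi_m^\top\rangle_F.$$
Take the direct sums over $m$ of the two factors as $\alpha(A)$ and $\psi'$. The squared norm of the $m$-th component of $\alpha(A)$ is $\operatorname{tr}(Q_m(AA^\top/b^2)^{\otimes m})$. This is the sum of all monomials of degree $m$ in the numbers $\sigma_j(A)^2/b^2$. Summing over $m$ gives $\prod_j(1-\sigma_j(A)^2/b^2)^{-1}$. ∎

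### C.2 Below the threshold

**Proposition C.3.** *Let $a<b<\pi/2$. The functions in $\mathcal G$ with all $A_h\in\mathcal A$ have Rademacher complexity at most*
$$\frac{e^{2b}}{\sqrt n\,\cos b}\ \sup_{A\in\mathcal A}\det(I-AA^\top/b^2)^{-1/2}.$$

*Proof.* Fix $X$. The operator $U_s\psi=x_s\otimes\psi$ is a contraction on $\mathcal T$ and on its complexification. Set
$$E_s=e^{bU_s},\qquad Z=\frac1T\sum_sE_s,\qquad\mu=e^{-b}\cos b.$$
On the unit disc, $\operatorname{Re}e^{bz}\ge\mu$. Fact B.1(d) therefore gives $\|e^{-tE_s}\|\le e^{-t\mu}$ for $t\ge0$. Differentiating $\|e^{-tE_s}\psi\|^2$ at $t=0$ yields $\langle E_s\psi,\psi\rangle\ge\mu\|\psi\|^2$ on $\mathcal T$. The average $Z$ satisfies the same inequality. By the Lax–Milgram theorem, $Z$ is invertible and $\|Z^{-1}\|\le1/\mu$.

Let $\Omega$ be the scalar $1$ in the component $m=0$, and put $\psi_s=E_sZ^{-1}\Omega$. This vector does not depend on $A$, and $\|\psi_s\|\le e^{2b}/\cos b$.

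For $u=A^\top x_1/b$ and $z=z(A,X)$, we have $\mathrm{ev}_u(bU_s\psi)=z_s\,\mathrm{ev}_u(\psi)$ for every $\psi$. Hence applying $E_s$ multiplies $\mathrm{ev}_u$ by $e^{z_s}$, and applying $Z^{-1}$ divides it by $\frac1T\sum_je^{z_j}$. It follows that $\mathrm{ev}_u(\psi_s)=TP_s(z)$. Lemmas C.2 and C.1 complete the proof. ∎

### C.3 Dependence on the number of heads

In this subsection and the next, constants may depend on $T$ and $a$. Fix $b<\pi/2$. If $\|\operatorname{Im}z\|_\infty\le b$, then $\operatorname{Re}\sum_je^{z_j}\ge\cos b\sum_j|e^{z_j}|$, so $|P_s(z)|\le1/\cos b$. Apply Fourier inversion to $P_s(z)e^{-\sum_jz_j^2}$, and shift each contour in its Fourier transform by $\pm\mathrm ib$. This gives, for real $z$,
$$P_s(z)=e^{\sum_jz_j^2}\int_{\mathbb R^T}\hat P_s(\xi)\,e^{\mathrm i\xi\cdot z}\,d\xi,\qquad|\hat P_s(\xi)|\le C_be^{-b\|\xi\|_1}.\tag6$$

**Proposition C.4.** *For every $a$, we have $\mathfrak R_n(\mathcal G)\le C\sqrt{Hd/n}$. If $a\ge\pi/2$ and $\theta>\frac12-\frac\pi{4a}$, then $\mathfrak R_n(\mathcal G)\le C_{d,\theta}H^\theta/\sqrt n$.*

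*Proof.* Suppose each $F_s$ is bounded by $\epsilon$ and $\epsilon$-Lipschitz. Since $\sum_h\|o_h\|_2\le\sqrt H$, the class $\mathcal G[F]$ lies in $\sqrt H$ times the convex hull of the functions
$$X\mapsto\sum_sF_s(z(A,X))\,x_s^\top v,\qquad\|v\|_2\le1.$$
Each is a fixed $C\epsilon$-Lipschitz function of the $2T$ linear forms $\langle A,x_1x_s^\top\rangle_F$ and $x_s^\top v$. As $\|A\|_F\le a\sqrt d$, Fact B.1(b) gives
$$\mathfrak R_n(\mathcal G[F])\le C\epsilon\sqrt{Hd/n}.\tag7$$
Taking $F=P$ proves the first claim.

For the second, fix $b<\pi/2\le a<b_1$. Let $F^R$ be obtained by restricting the integral in (6) to $\|\xi\|_1\le R$. Each $F^R_s$ is entire, and its real Taylor coefficients satisfy
$$\sum_\nu|c_\nu|\,b_1^{|\nu|}\le C\int_{\|\xi\|_1\le R}e^{(b_1-b)\|\xi\|_1}d\xi\le CR^Te^{(b_1-b)R}.$$
The vector $\psi=\sum_\nu c_\nu b_1^{|\nu|}x_1^{\otimes\nu_1}\otimes\dots\otimes x_T^{\otimes\nu_T}$ has norm at most this sum, and $\mathrm{ev}_{A^\top x_1/b_1}(\psi)=F_s^R(z(A,X))$.

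The components of $P-F^R$ and their gradients are bounded by $C(1+R)^Te^{-bR}$ on $[-a,a]^T$. Apply Lemmas C.1 and C.2 to $F^R$, and (7) to the remainder:
$$\sqrt n\,\mathfrak R_n(\mathcal G)\le C(1+R)^Te^{-bR}\big(e^{b_1R}+\sqrt H\big).$$
Choosing $e^{b_1R}=\sqrt H$ gives $C(1+\log H)^TH^{\frac12-\frac b{2b_1}}$. Take $b$ close to $\pi/2$ and $b_1$ close to $a$. ∎

### C.4 Growth of Schatten norms

**Lemma C.5.** *Let $1<p<2$, and let $M_{hi}=\langle u_h,k_i\rangle$ for finitely many real vectors of norm at most one. Then, for every complex matrix $K$ and $t\ge0$,*
$$\big\|(e^{\mathrm itM_{hi}})\circ K\big\|_{\mathrm s,p}\le e^{\kappa_pt}\|K\|_{\mathrm s,p}.$$

*Proof.* Pad with zeros so that the matrices are square. Let $K(t)$ be the matrix on the left. It satisfies $K'=\mathrm i\sum_lB_lKC_l$, where $B_l=\operatorname{diag}_h(u_{h,l})$ and $C_l=\operatorname{diag}_i(k_{i,l})$. These matrices are Hermitian, with $\sum_lB_l^2\preceq I$ and $\sum_lC_l^2\preceq I$.

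Take a singular value decomposition $K(t)=U\Sigma V^*$, and set
$$c_{jk}=\sum_l(U^*B_lU)_{jk}(V^*C_lV)_{kj}.$$
Then $c_{kj}=\overline{c_{jk}}$, and the Cauchy–Schwarz inequality gives $\sum_k|c_{jk}|\le1$.

For $p>1$, the function $\frac1p\|\cdot\|_{\mathrm s,p}^p$ is continuously differentiable with gradient $U\Sigma^{p-1}V^*$. Therefore,
$$\begin{aligned}\frac d{dt}\frac1p\|K\|_{\mathrm s,p}^p&=-\sum_{j,k}\sigma_j^{p-1}\sigma_k\operatorname{Im}c_{jk}=-\frac12\sum_{j,k}\big(\sigma_j^{p-1}\sigma_k-\sigma_k^{p-1}\sigma_j\big)\operatorname{Im}c_{jk}\\&\le\frac{\kappa_p}2\sum_{j,k}(\sigma_j^p+\sigma_k^p)\,|c_{jk}|\le\kappa_p\|K\|_{\mathrm s,p}^p.\end{aligned}$$
Grönwall's inequality proves the claim. ∎

**Proposition C.6.** *If $d=1$ and $a\kappa_p<\pi/2$, then $\mathfrak R_n(\mathcal G)\le C_p\,n^{\frac12-\frac1p}$ for all $H$ and $N$.*

*Proof.* Fix $n$ inputs and a finite set $\mathcal A$ of admissible query-key matrices. Regard any function of $z(A,X_i)$ as an $\mathcal A\times[n]$ matrix.

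We have $\xi\cdot z=\langle A,x_1(\sum_s\xi_sx_s)^\top\rangle_F$. The two factors have Frobenius norms at most $a$ and $\|\xi\|_1$. A matrix with $n$ columns satisfies $\|\cdot\|_{\mathrm s,1}\le n^{1-1/p}\|\cdot\|_{\mathrm s,p}$. Hence Fact B.1(e) and Lemma C.5 give
$$\gamma_2(e^{\mathrm i\xi\cdot z})\le n^{1-1/p}e^{a\kappa_p\|\xi\|_1}.$$
Submultiplicativity gives $\gamma_2(e^{\sum_jz_j^2})\le e^{Ta^2}$. Using (6) with $b\in(a\kappa_p,\pi/2)$, we obtain $\gamma_2(P_s)\le C_pn^{1-1/p}$.

Take the direct sum of these factorizations over $s$, and use the real part of the inner product. Lemma C.1 then proves the bound for heads in $\mathcal A$. The constant does not depend on $\mathcal A$, so the general case follows by letting $\mathcal A$ increase to a dense set. ∎

### C.5 Multi-layer Transformers

**Proposition C.7.** *Suppose $\mathfrak R_m(\mathcal G)\le Km^{-\beta}$ for all $m$, where $K\ge1$ and $0<\beta\le1/2$. Then*
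$$\Delta_n(\mathcal F)\le C(a,L,r,\beta)\,Kn^{-\beta}\log^2(2nT).$$

*Proof.* We first check that $f_{\rm mh}$ is bounded and Lipschitz uniformly in $H$. Every attention weight is at most $e^{2a}/T$. Along a direction $\dot X$ with $\|\dot X\|_{2\to\infty}\le1$, each score has derivative at most $2a$ in modulus, so $|\dot P_s|\le4aP_s$. The derivative of one output row of head $h$, before multiplication by $W^{O,h}$, thus has norm at most
$$\frac{e^{2a}}T\sum_s\big(\|\dot x_s^\top W^{V,h}\|_2+4a\|x_s^\top W^{V,h}\|_2\big).$$
Take the $\ell_2$ norm over $h$ and use (1). This shows that $f_{\rm mh}$ is $e^{2a}(1+4a)$-Lipschitz in $\|\cdot\|_{2\to\infty}$. The same argument bounds its rows by $e^{2a}$.

Assume $r\le N$ without loss of generality. In each block, write $W^O=W^OB^\top B$ and $W^M=W^MB'^\top B'$, where $B,B'\in\mathbb R^{r\times N}$ have orthonormal rows. The block equals
$$X\mapsto\Pi\Big(\phi\big(\Pi(f_{\rm mh}(X)B^\top)B\big)W^MB'^\top\Big)B'.$$
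Absorb $B'$ into the next layer or the readout. The network becomes a composition of $2L$ Lipschitz maps with $r$-dimensional output rows, each followed by $\Pi$, and a linear readout. The coordinates of these maps are of two types.

- An attention coordinate belongs to $\mathcal G$, after moving the relevant token to the first row.
- A feedforward coordinate has the form $y\mapsto\phi(yB)v$ with $\|v\|_2\le1$. Since $\sum_j|v_j|\,\|B_{\cdot j}\|_2\le\sqrt r$, contraction bounds the Rademacher complexity of this class by a constant times $\sqrt{r/m}$.

The readout has Rademacher complexity at most $m^{-1/2}$.

A class that $\epsilon$-shatters $m$ points has Rademacher complexity at least $\epsilon$ on them. Each coordinate class therefore has $\mathrm{fat}_\epsilon\le(CK/\epsilon)^{1/\beta}$. Apply Fact B.1(c) successively, covering each map on the $nT$ token positions produced by each element of the preceding covers. The projections keep these inputs in the unit ball, and the Lipschitz bounds control the accumulated error. Thus $\mathcal F$ has a uniform $\epsilon$-cover on the sample of log-cardinality at most $C(K/\epsilon)^{1/\beta}\log^2(2nT/\epsilon)$.

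Let $\epsilon_0=Kn^{-\beta}$. The claim is trivial if $\epsilon_0\ge1$. Otherwise, Dudley's entropy integral gives
$$\mathfrak R_n(\mathcal F)\le C\epsilon_0+C\log(2nT)\int_{\epsilon_0}^1\Big(\frac{\epsilon_0}\epsilon\Big)^{\frac1{2\beta}}d\epsilon\le C\epsilon_0\log^2(2nT).$$
Fact B.1(a) completes the proof. ∎

## D Proofs of the lower bounds and main results

### D.1 From trace norms to Transformers

For odd $T\ge3$, define
$$g(z)=\frac{\sinh z}{\cosh z+1/(T-1)},\qquad b_T=\frac\pi2+\arcsin\frac1{T-1}.$$
By Gradshteyn and Ryzhik (2007, §3.981),
$$g(z)=\int_0^\infty\varrho(\xi)\sin(\xi z)\,d\xi,\qquad\varrho(\xi)=\frac{2\cosh((\pi-b_T)\xi)}{\sinh(\pi\xi)}=2e^{-b_T\xi}\,\frac{1+e^{-2(\pi-b_T)\xi}}{1-e^{-2\pi\xi}}.\tag8$$
In particular, $\varrho(\xi)e^{b_T\xi}$ is decreasing and at least $2$.

**Lemma D.1.** *Let $0<\eta\le1/2$. For $i\le J$, let $q_i\in\mathbb R^{d'}$ and $k_i\in\mathbb R^{D'}$ be unit vectors. For $h\le H'$, let $A_h\in\mathbb R^{d'\times D'}$ satisfy $\|A_h\|_2\le a$. Define*
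$$G_{ih}=g\big(\sqrt{1-\eta^2}\,q_i^\top A_hk_i\big),\qquad\Gamma=\frac{\|G\|_{\mathrm s,1}}{\sqrt{JH'}}.$$
*If $d'\le d$, $H'\le H$, $d'+D'+J\le N$, and $J\le n$, then*
$$\Delta_n(\mathcal G)\gtrsim\frac{\eta\Gamma}{\sqrt n},\qquad\Delta_n(\mathcal F)\gtrsim\frac{\eta\Gamma}{T\sqrt n}.$$
*For $h\le H'$, the first-layer query-key matrix used has the same nonzero singular values as $A_h$.*

*Proof.* Work in $\mathbb R^{d'}\oplus\mathbb R^{D'}\oplus\mathbb R^J\subset\mathbb R^N$. The first row of $X_i$ is $(q_i,0,0)$. Half of the other rows equal $(0,\sqrt{1-\eta^2}\,k_i,\eta e_i)$, and half equal its negative. Let $W^{QK,h}$ have $A_h$ as its $(1,2)$ block and zeros elsewhere.

In the first row, the attention average of head $h$ has third component $\eta G_{ih}e_i$. In every other row, attention is uniform and the third component vanishes.

Take a singular value decomposition $G=U_1\Sigma U_2^\top$, and put $U=U_1U_2^\top$. The numbers $\gamma_i=(GU^\top)_{ii}/\sqrt{H'}$ are nonnegative, because $GU^\top=U_1\Sigma U_1^\top$. They are at most one, because $|g|\le1$ and $\|U\|_2\le1$. Their sum is $\Gamma\sqrt J$.

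Fix $y\in\{\pm1\}^J$ and a standard basis vector $v\in\mathbb R^N$. For $h\le H'$, let the first column of $W^{V,h}$ be $(0,0,(y_iU_{ih})_i)$, and let the first row of $W^{O,h}$ be $v^\top/\sqrt{H'}$. Set all other entries of $W^V$ and $W^O$ to zero. Then (1) holds and $W^O$ has rank one. The first row of $f_{\rm mh}(X_i)$ is $\eta\gamma_iy_iv^\top$, and the other rows are zero. With $w=v$, Lemma B.2 gives the bound for $\mathcal G$.

For $\mathcal F$, take $W^M=vv^\top$ in every block. In the later blocks, use zero query-key matrices and one active head with $W^{V,1}W^{O,1}=vv^\top$. No projection is active. The output is $\eta\gamma_i\phi(y_i)$ if $L=1$, and $\eta\gamma_i\phi(y_i)/T$ otherwise. Apply Lemma B.2 again. ∎

Suppose $(\varphi_\nu)$ and $(\psi_\nu)$ are orthonormal families for the uniform distributions on $[J]$ and $[H']$. Duality between the trace and spectral norms gives
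$$\Gamma\ge\Big|\sum_\nu\mathbb E_{i,h}\big[G_{ih}\,\varphi_\nu(i)\,\psi_\nu(h)\big]\Big|.\tag9$$

### D.2 Fourier coefficients on the cube

Let $a'=a\sqrt{1-\eta^2}$. For independent uniform signs $\zeta_l$, define
$$c_{D,m}=\mathbb E\Big[g\Big(\frac{a'}D\sum_{l=1}^D\zeta_l\Big)\zeta_1\cdots\zeta_m\Big].$$

**Lemma D.2.** *Fix $t\in(0,\pi/2)$. There is $c=c(T,a',t)>0$ such that, for all odd $D$ and odd $m\le D$,*
$$|c_{D,m}|\ge c\,\sin^mt\,\cos^{D-m}t\;e^{-b_TDt/a'}.$$

*Proof.* Put $\chi(u)=\sin^mu\cos^{D-m}u$. We have $\mathbb E[e^{\mathrm iu\sum_l\zeta_l}\zeta_1\cdots\zeta_m]=\mathrm i^m\chi(u)$, so (8) gives
$$|c_{D,m}|=\frac D{a'}\Big|\int_0^\infty\varrho(Du/a')\,\chi(u)\,du\Big|.$$
Since $D$ and $m$ are odd, $\chi\ge0$ on $[0,\pi]$ and $\chi(u+\pi)=-\chi(u)$. The integral therefore equals
$$\int_0^\pi\chi(u)\sum_{j\ge0}(-1)^j\varrho\big(D(u+j\pi)/a'\big)\,du.$$
The alternating sum is at least the difference of its first two terms. By the properties of $\varrho$, this difference is at least $2(1-e^{-\pi b_T/a'})e^{-b_TDu/a'}$.

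Restrict the integral to $[t,\,t+(\pi/2-t)/(2D)]$. On this interval, $\chi(u)e^{-b_TDu/a'}$ is at least a constant times its value at $t$. The length of the interval cancels the factor $D$. ∎

### D.3 Rank-one heads

**Proposition D.3.** *If $p\in(1,2)$ and $a\lambda_p>\pi/2$, then (3) holds with $\theta=1-1/p$, for some $T$ and $c$ depending on $a$ and $p$.*

*Proof.* Choose $t$, a large odd $T$, and a small $\eta$ so that $\Phi_p(t)>b_Tt/a'$. Let $\rho=\sin^pt/(\sin^pt+\cos^pt)$. For large odd $D$, choose an odd $m$ with $|m-\rho D|\le1$, and set $J=\binom Dm$.

Stirling's formula gives $J\rho^m(1-\rho)^{D-m}\ge cD^{-1/2}$. By Lemma D.2,
$$J\,|c_{D,m}|^p\ge cD^{-1/2}\exp\big(pD(\Phi_p(t)-b_Tt/a')\big).$$
The right-hand side grows exponentially, while $\log J\le D$. Hence, for large $D$,
$$|c_{D,m}|\ge(2+\log J)\,J^{-1/p}.\tag{10}$$

Draw $\zeta^{(1)},\dots,\zeta^{(J)},\omega^{(1)},\dots,\omega^{(J)}$ independently and uniformly from $\{\pm1\}^D$. In Lemma D.1, take
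$$d'=1,\qquad H'=J,\qquad q_i=1,\qquad k_i=\zeta^{(i)}/\sqrt D,\qquad A_h=a\,\omega^{(h)\top}/\sqrt D.$$
For $m$-element subsets $I\subset[D]$, define
$$R_{iI}=J^{-1/2}\prod_{l\in I}\zeta^{(i)}_l,\qquad R'_{hI}=J^{-1/2}\prod_{l\in I}\omega^{(h)}_l.$$
Then $\mathbb E\langle G,RR'^\top\rangle_F=J^2c_{D,m}$. Fact B.1(f) gives $\mathbb E\|R\|_2\|R'\|_2\le2+\log J$. Since $|\langle G,RR'^\top\rangle_F|\le\|G\|_{\mathrm s,1}\|R\|_2\|R'\|_2$, some realization satisfies
$$\Gamma=\frac{\|G\|_{\mathrm s,1}}J\ge\frac{J|c_{D,m}|}{2+\log J}\ge J^{1-1/p},$$
where the last step uses (10).

Consecutive odd values of $D$ change $J$ by a bounded factor. If $H\wedge n$ exceeds a constant, we can thus choose $D$ with $c(H\wedge n)\le J\le(H\wedge n)/2$ and $1+D\le J$. Then $1+D+J\le N$, and Lemma D.1 applies. For bounded $H\wedge n$, use (4). ∎

### D.4 Proofs of Theorems 3.1 and 3.2

We record the required estimates on $\kappa_p$ and $\lambda_p$. Put $\beta=\frac1p-\frac12$. Substituting $u^{p/2}=e^{-v}$ in the definition of $\kappa_p$, and $t=\pi/4$ in that of $\lambda_p$, gives
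$$\kappa_p=\sup_{v\ge0}\frac{\sinh(2\beta v)}{\cosh v}\le2\beta,\qquad\lambda_p\ge\frac{4\log2}\pi\,\beta.\tag{11}$$
For $p=1+\epsilon$, maximizing the numerator in $\kappa_p$ and taking $t=\epsilon$ in $\lambda_p$ gives
$$\kappa_p\le(1-\epsilon)\epsilon^{\epsilon/(1-\epsilon)}\le\epsilon^\epsilon,\qquad\lambda_p\ge\frac{\epsilon^{1+\epsilon}-O(\epsilon^2)}{p\epsilon}=\epsilon^\epsilon-O(\epsilon).\tag{12}$$

*Proof of Theorem 3.1.* For (i), apply Proposition C.3 with $b=(a+\pi/2)/2$. The determinant is at least $(1-a^2/b^2)^d$. Fact B.1(a) and Proposition C.7 give (2). Part (iii) follows in the same way from Proposition C.4.

For (ii), estimate (12) shows that $a\lambda_p>\pi/2$ for $p$ close to one, so Proposition D.3 applies. If $1.8/a<1/2$, we may instead take $\beta=1.8/a$. This choice is admissible by (11), because $1.8>\pi^2/(8\log2)$. ∎

*Proof of Theorem 3.2.* Propositions C.6 and C.7 give the first assertion. Proposition D.3 with $H=n$ gives the second. The bounds of order $1/a$ follow from (11) and (4).

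Now let $a=\frac\pi2(1+\delta)$ and $p=1+\epsilon$, where $\epsilon=K\delta/\log(1/\delta)$ and $K>0$ is fixed. Then $\epsilon=o(\delta)$ and $\epsilon^\epsilon=1-(K+o(1))\delta$. By (12), for small $\delta$ we have $a\kappa_p<\pi/2$ if $K>1$, and $a\lambda_p>\pi/2$ if $K<1$. Since $\frac1p-\frac12=\frac12-(1+o(1))\epsilon$, the expansion follows. ∎

### D.5 Proof of Theorem 3.3

**Upper bound.** Apply Proposition C.3 with $b=\frac\pi2-\frac{\pi/2-a}{2+S}$. Then $1/\cos b\le C(2+S)$. The inequality $-\log(1-x)\le x/(1-x)$ gives
$$-\frac12\sum_j\log\Big(1-\frac{\sigma_j^2}{b^2}\Big)\le\frac S{2(b^2-a^2)}\le\frac{2S}{\pi^2-4a^2}+C.$$
Fact B.1(a) completes the upper bound.

**Lower bound.** Let $m$ be the largest odd positive integer with $m(\pi^2/4+2a^2)\le S$. If there is none, (4) suffices. Since $S\le da^2$, we have $m\le d$. Set
$$T=2m+1,\qquad\eta=\frac1{2\sqrt m},\qquad\tau=\frac m{m+1},\qquad\tau'=\tau\sqrt{1-\eta^2}.$$
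We let $D\to\infty$ with these parameters fixed.

Index the inputs by $(\varepsilon,\zeta)\in\{\pm1\}^d\times\{\pm1\}^D$, and take
$$q=(\varepsilon_j\sigma_j/\sqrt S)_j,\qquad k=(\zeta/\sqrt D,0)\in\mathbb R^{D+d}.$$
Index the heads by all matrices $\omega\in\{\pm1\}^{d\times D}$. Call $\omega$ good if $\tau\|\omega\|_2\le\sqrt D$. Hoeffding's inequality, applied to the off-diagonal entries of $\omega\omega^\top/D$, shows that the fraction of other matrices is exponentially small in $D$. With $\Sigma=\operatorname{diag}(\sigma)$, define
$$A_\omega=\Sigma\Big[\ \tau\omega/\sqrt D\quad(I-\tau^2\omega\omega^\top/D)^{1/2}\ \Big]$$
for good $\omega$, and $A_\omega=\Sigma[\,0\ \ I\,]$ otherwise. In both cases $A_\omega A_\omega^\top=\Sigma^2$, so every head has profile $\sigma$.

For good $\omega$, the entry of $G$ is $g(z)$, where
$$z=\sum_{j,l}t_j\xi_{jl},\qquad t_j=\frac{\tau'\sigma_j^2}{D\sqrt S},\qquad\xi_{jl}=\varepsilon_j\omega_{jl}\zeta_l.$$
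Under the uniform distribution, the $\xi_{jl}$ are independent uniform signs.

For $m$-element subsets $I\subset[d]$ and $I'\subset[D]$, define
$$\varphi_{I,I'}=\prod_{j\in I}\varepsilon_j\prod_{l\in I'}\zeta_l,\qquad\psi_{I,I'}=\frac1{\sqrt{m!}}\sum_{\iota}\prod_{j\in I}\omega_{j,\iota(j)},$$
where $\iota$ ranges over bijections $I\to I'$. Both families are orthonormal. Their members are bounded uniformly in $D$, and their number is polynomial in $D$. Replacing $G$ by $g(z)$ on all heads therefore changes the sum in (9) by $o(1)$.

For a uniform sign $\xi$ and $U$ uniform on $[-1,1]$, we have $\mathbb E[\xi g(x+t\xi)]=t\,\mathbb Eg'(x+tU)$. Applying this identity $m$ times gives
$$\mathbb E\Big[g(z)\prod_{j\in I}\xi_{j,\iota(j)}\Big]=\mathbb E[g^{(m)}(z')]\prod_{j\in I}t_j,$$
where $z'$ is $z$ with these $m$ signs replaced by independent copies of $U$. We have $\mathbb Ez'^2\le D\sum_jt_j^2=O(1/D)$, and $g^{(m)}$ is Lipschitz by (8). Hence $\mathbb Eg^{(m)}(z')=g^{(m)}(0)+o(1)$, uniformly in $I$, $I'$, and $\iota$.

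Write $e_m=\sum_{|I|=m}\prod_{j\in I}\sigma_j^2$. Summing in (9) and using $\binom DmD^{-m}\to1/m!$, we obtain
$$\liminf_{D\to\infty}\Gamma\ge\frac{\tau'^m\,|g^{(m)}(0)|\,e_m}{\sqrt{m!\,S^m}}.$$
The factors are estimated as follows.

- By (8), $|g^{(m)}(0)|=\int_0^\infty\xi^m\varrho(\xi)\,d\xi\ge2\,m!\,b_T^{-m-1}$.
- Choosing distinct indices one at a time gives $m!\,e_m\ge(S-ma^2)^m$.
- The choice of $m$ gives $(S-ma^2)^2\ge S(S-2ma^2)\ge Sm\pi^2/4$.
- Since $b_T\le\frac\pi2(1+\frac1{2m})$, we have $(\pi\tau'/(2b_T))^m\gtrsim1$.

Together, these yield
$$\liminf_{D\to\infty}\Gamma\gtrsim\sqrt{m^m/m!}\gtrsim e^{m/2}m^{-1/4}.$$
Apply Lemma D.1 with $H=H'=2^{dD}$ and with $D$, $N$, and $n$ large. This gives $B(\sigma)\gtrsim e^{m/2}m^{-3/4}$. Finally, $m\le S$ and $m/2\ge\frac{2S}{\pi^2+8a^2}-1$. ∎

### D.6 Proof of Theorem 3.4

The upper bounds follow from Proposition C.4, Proposition C.7, and Fact B.1(a).

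For the lower bound, take $T=3$ and $\eta=1/2$. Lemma D.2 with $t=\pi/4$ gives $|c_{m,m}|\ge c\,c_0^m$ for odd $m$, where $c,c_0>0$ depend only on $a$. Choose a power of two $K\ge4$ with $c_0\sqrt{K-1}\ge K^\theta$. Let $m$ be the largest odd positive integer with $K^m\le H\wedge n$. If there is none, use (4).

Let $M$ be a $K\times K$ Hadamard matrix whose first column consists of ones. Index the heads by $h\in[K]^m$ and the inputs by $i\in\{2,\dots,K\}^m$, so that $J=(K-1)^m$. In $\mathbb R^{mK}$, take
$$q_i=k_i=m^{-1/2}(e_{i_1},\dots,e_{i_m}),\qquad A_h=a\operatorname{diag}(M_{h_1\cdot},\dots,M_{h_m\cdot}).$$
Then $G_{ih}=g\big(\frac{a'}m\sum_lM_{h_li_l}\big)$. For fixed $i$ and uniform $h$, the signs $M_{h_li_l}$ are independent and uniform.

Apply (9) to the orthonormal families $\varphi_\nu(i)=\sqrt J\,\mathbf 1\{i=\nu\}$ and $\psi_\nu(h)=\prod_lM_{h_l\nu_l}$. This gives
$$\Gamma\ge\sqrt J\,|c_{m,m}|\ge cK^{\theta m}\ge cK^{-2\theta}(H\wedge n)^\theta.$$
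If $d\ge K\log H$, then $mK\le d$ and $2mK+J\le K^m\cdot mK\le Hd\le N$. Lemma D.1 now gives (3). ∎
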